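# A Short Proof That Near-Max-Margin Networks Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining why overparameterized models generalize is especially hard when uniform convergence (UC) fails. Glasgow, Wei, Wootters and Ma proved generalization in such a regime: on a high-dimensional XOR distribution, every two-layer network with nearly maximal margin has small test loss once the signal-to-noise ratio passes a sharp threshold. Their proof transfers approximate optimality through five optimization programs and then analyzes the last one by cases. We replace this with one inequality for a single neuron, proved by completing a square and averaged once over the network and the sample. The argument recovers the full theorem, with the same threshold and with dimension only a constant times the sample size. It also covers ReLU and squared ReLU, and it determines up to a universal constant how close to maximal the margin must be near the threshold. The companion theorem for linear classifiers follows by a similar, shorter argument.

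## 1 Introduction

Many generalization bounds compare training and test loss uniformly over a class of models. Nagarajan and Kolter (2019) showed that such bounds can be vacuous on simple overparameterized problems where learning succeeds. Glasgow et al. (2023) responded with *extremal margin bounds*, which apply to models whose margin is at least a $1-\epsilon$ fraction of the best possible. They prove one for a linear problem and one for an XOR problem learned by a two-layer network. In both problems, the bound covers a range of parameters where they show that UC fails.

The network theorem is the difficult one. The original proof reduces margin maximization in four stages to a program in three variables, with maps in both directions at each stage. It solves that program using the KKT conditions, two reparameterizations and a second-derivative computation. A continuity argument then locates the near-optimal points, and this information is carried back through the reductions.

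In this paper we give a direct proof. We bound the squared norm of a neuron from below by a term measuring its contribution to the margin, plus a square. The square measures how far the neuron's training activations are from a fixed multiple of its activations on noiseless inputs. An explicit network shows that a near-max-margin solution has almost no norm to spare for these squares. Such a solution therefore classifies the noiseless inputs with a definite gap, which fresh noise is unlikely to close.

We prove both generalization theorems in full and use no lemma of Glasgow et al. Beyond textbook inequalities, the only external input is a standard singular value bound. Their impossibility results for UC are separate statements, which we do not reprove.

### 1.1 Additional Related Work

The closest work is Glasgow et al. (2023), and we know of no other proof of their XOR theorem. Several of our ingredients come from it: the split into signal and noise components, the use of the noise Gram matrix, the description of a neuron by three scalars, and the two competing networks in Section 3. Our contribution is the inequality with a remainder term (Lemma D.1) and the direct route from it to the test loss.

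Averaging the margin over the data to obtain a single-neuron problem is a known duality technique; see Chizat and Bach (2020) and Morwani et al. (2024). The latter use it to characterize exact maximizers on algebraic tasks. Karhadkar et al. (2024) study approximate margin maximizers with $d=\Omega(n)$ by comparison with an explicit interpolator, as we do, but on linearly separable data. Xu et al. (2024) analyze gradient descent on XOR clusters in much higher dimension.

One step of Lemma D.1 is a known comparison between power means and generalized Heronian means (Janous, 2001; see also Li et al., 2012). We include a short proof.

## 2 Preliminaries

We use the two settings of Glasgow et al. Write $t_+=\max(t,0)$, and let $\mathbb E_{i\in H}$ denote the average over a finite set $H$.

**Linear setting**

▶ **Data Distribution.** Fix a unit vector $\mu\in\mathbb R^d$. The label $y$ is uniform on $\{\pm1\}$ and $x=y\mu+\xi$. The noise $\xi$ is independent of $y$ and uniform on the sphere of radius $\sigma\sqrt{d-1}$ in $\mu^\perp$.

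▶ **Model.** The classifier is $f_w(x)=w^Tx$.

**XOR setting**

▶ **Data Distribution.** Fix orthonormal $\mu_1,\mu_2\in\mathbb R^d$. Let $x=z+\xi$, where the *center* $z$ is uniform on $\{\pm\mu_1,\pm\mu_2\}$. The noise $\xi$ is independent of $z$ and uniform on the sphere of radius $\sigma\sqrt{d-2}$ in $\{\mu_1,\mu_2\}^\perp$. The label $y=y(z)$ is $1$ for $z=\pm\mu_1$ and $-1$ for $z=\pm\mu_2$.

▶ **Model.** The width $m$ is a multiple of $4$. The outer weights $a_i\in\{\pm1\}$ are fixed, and each set $H_y=\{i:a_i=y\}$ has size $m/2$. For $h\in[1,2]$ and a matrix $W$ with rows $w_i$, let
$$f_W(x)=\mathbb E_{i\in[m]}\,a_i(w_i^Tx)_+^h,\qquad \|W\|^2=\mathbb E_{i\in[m]}\|w_i\|^2 .$$
Summing over neurons instead of averaging would not affect the results.

In both settings, $\mathcal D$ is the data distribution and $S=\{(x_j,y_j)\}_{j\in[n]}\sim\mathcal D^n$ is the sample. The test loss is $\mathcal L_{\mathcal D}(f)=\Pr[yf(x)\le0]$, and the margin is $\gamma(f,S)=\min_jy_jf(x_j)$.

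**Definition 2.1.** The *normalized margin* is $\gamma(f_W,S)/\|W\|^h$ for networks and $\gamma(f_w,S)/\|w\|$ for linear classifiers. Let $\gamma^*(S)$ be its supremum. A *$(1-\epsilon)$-max-margin solution* is a model with normalized margin at least $(1-\epsilon)\gamma^*(S)$.

## 3 Main Results

The signal-to-noise parameter is $\kappa=n/(d\sigma^2)$. Glasgow et al. define the XOR threshold $\kappa_{\rm gen}$ as the solution of
$$2^{1/h}\sqrt{\frac2\kappa}=\sqrt{\frac{\kappa}{4+\kappa}}+\sqrt{\frac{16}{\kappa(4+\kappa)}} .$$
The right side equals $\sqrt{(4+\kappa)/\kappa}$, so
$$\kappa_{\rm gen}=4k_0,\qquad k_0:=2^{2/h-1}-1\in[0,1].$$
We use this formula for all $h\in[1,2]$. Below, $C$ is a sufficiently large universal constant.

**Theorem 3.1 (Generalization for the Linear Problem).** *Let $\delta\in(0,1]$ and $\epsilon=\delta/100$. Suppose $\delta\le\kappa\le1/\delta$ and $d/n\ge C/\delta^2$. With probability at least $1-2e^{-n}$ over $S$, every $(1-\epsilon)$-max-margin solution satisfies*
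$$\mathcal L_{\mathcal D}(f_w)\le e^{-n/(16d\sigma^4)} .$$

The main theorem is the corresponding statement for networks.

**Theorem 3.2 (Generalization for the XOR Problem).** *Let $h\in[1,2]$ and $\delta\in(0,1]$, and set $\epsilon=10^{-5}\delta$ and $c=C/\delta^2$. Suppose $\kappa\ge\kappa_{\rm gen}+\delta$ and $d/n\ge c$. With probability at least $1-3e^{-n/c}$ over $S$, every $(1-\epsilon)$-max-margin solution satisfies*
$$\mathcal L_{\mathcal D}(f_W)\le e^{-1/(c\sigma^2)} .$$

**Remark 3.3 (Comparison with Glasgow et al.).** Their linear theorem has loss bound $e^{-n/(36d\sigma^4)}+e^{-n/8}$ and failure probability $3e^{-n}$. Their XOR theorem is Theorem 3.2 for $h\in(1,2)$, with unspecified $\epsilon(\delta)$ and $c(\delta)$. Both follow from the statements above. Taking $\delta\le1$ loses nothing: for larger $\delta$, the linear hypothesis is empty and the XOR hypothesis implies the one with $\delta=1$.

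The order of $\epsilon$ in Theorem 3.2 cannot be improved.

**Proposition 3.4 (Optimality of the Tolerance).** *Under the assumptions of Theorem 3.2, suppose $\kappa=\kappa_{\rm gen}+\delta$. With probability at least $1-3e^{-n/c}$, some $(1-\delta/2)$-max-margin solution has test loss at least $1/2$.*

**Key intuitions.** Producing activation $s$ on one whole cluster through the noise coordinates costs squared norm about $ks^2$, where $k\approx\kappa/4$. Consider two ways to reach margin $1/4$.

In the first, each neuron serves one cluster with activation $1$, taking $b$ from the signal and $1-b$ from the noise. The cost $b^2+k(1-b)^2$ has minimum $\rho=k/(1+k)$, attained at $b=\rho$.

In the second, each neuron ignores the signal and memorizes both clusters of its class with activation $2^{-1/h}$. This costs $2k\cdot2^{-2/h}=k/(1+k_0)$.

The first network is cheaper exactly when $k>k_0$. Our proof shows that in this case any network of nearly the same cost also draws about a $\rho$ fraction of its activations from the signal.

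## 4 Conclusion

The extremal margin bound for XOR follows from one scalar inequality and one comparison network. The sample enters only through its four cluster sizes and the extreme eigenvalues of its noise Gram matrix. We need those eigenvalues to be close to each other, so the argument does not reach the regime $d\approx n$. It also leaves open whether gradient descent finds a solution with nearly maximal margin.

## A Proof Overview

Both proofs rescale the solution to a fixed margin and then take three steps.

1. An explicit model shows that the solution has squared norm at most $(1+O(\epsilon))\rho$.
2. Completing a square shows that the squared norm is at least $\rho$ plus a nonnegative remainder. The remainder is therefore small, which forces a large signal component.
3. A tail bound shows that fresh noise rarely outweighs this component.

For networks, step 3 compares the $L^h$ norms of the activations in the two halves of the network. Their difference has the sign of the output and is controlled by the triangle inequality, so no expansion of the activation function is needed.

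## B Auxiliary Lemmas

Both lemmas hold in either setting. Let $N\in\{d-1,d-2\}$ be the dimension of the noise subspace. Let $\Xi$ be the matrix whose columns are the training noise vectors $\xi_1,\dots,\xi_n$, and let $G=\Xi^T\Xi$.

**Lemma B.1 (Training Noise).** *There is a universal $C_0$ such that, if $\epsilon\in(0,1)$ and $d/n\ge C_0/\epsilon^2$, then with probability at least $1-2e^{-n}$ all eigenvalues of $G$ lie in $[(1-\epsilon)d\sigma^2,(1+\epsilon)d\sigma^2]$.*

*Proof.* We use Vershynin (2012, Theorem 5.58). Suppose an $N\times n$ matrix with $N\ge n$ has independent isotropic sub-Gaussian columns of norm exactly $\sqrt N$. Then, for $t\ge0$, its singular values are within $C_1\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-c_1t^2}$. The constants $C_1,c_1>0$ depend only on the sub-Gaussian norm of the columns, which is universally bounded for the uniform distribution on the sphere.

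Apply this to $\Xi/\sigma$ in the noise subspace with $t=\sqrt{n/c_1}$. The singular values are $\sqrt d\,(1+O(\sqrt{n/d}))$, which gives the claim. ∎

**Lemma B.2 (Test Noise).** *For fixed nonzero $u$ and $W$, and any $t\ge0$,*
$$\Pr\big[u^T\xi\ge t\|u\|\big]\le e^{-t^2/(2\sigma^2)},\qquad \Pr\big[\mathbb E_{i\in[m]}(w_i^T\xi)^2\ge t\|W\|^2\big]\le\sqrt2\,e^{-t/(4\sigma^2)} .$$

*Proof.* Let $R\ge0$ be independent of $\xi$ with $NR^2\sim\chi^2_N$. Then $R\xi$ is Gaussian with covariance $\sigma^2I$ on the noise subspace, and $\mathbb ER^{2\ell}\ge1$ for integers $\ell\ge1$ by Jensen's inequality. So for a unit vector $u$, the even moments of $u^T\xi$ are at most those of $\mathcal N(0,\sigma^2)$. The odd moments vanish. Summing power series gives
$$\mathbb Ee^{\theta u^T\xi}\le e^{\theta^2\sigma^2/2},\qquad \mathbb Ee^{(u^T\xi)^2/(4\sigma^2)}\le\sqrt2 .$$
By convexity, the second bound persists when $(u^T\xi)^2$ is replaced by a convex combination of such squares, for example $\mathbb E_i(w_i^T\xi)^2/\|W\|^2$. Both claims follow from Markov's inequality, with $\theta=t/\sigma^2$ in the first. ∎

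## C Proofs for Linear Problem

*Proof of Theorem 3.1.* Work on the event of Lemma B.1. Put $k=\kappa/(1+\epsilon)$, $K=\kappa/(1-\epsilon)$ and $\rho=k/(1+k)$.

The vector $v_0=\Xi G^{-1}(y_1,\dots,y_n)^T$ is orthogonal to $\mu$ and satisfies $v_0^T\xi_j=y_j$ and $\|v_0\|^2\le K$. Thus $(K\mu+v_0)/(1+K)$ has margin $1$ and squared norm at most $K/(1+K)\le(K/k)\rho$. A $(1-\epsilon)$-max-margin solution $w$, scaled to margin $1$, therefore satisfies
$$\|w\|^2\le(1-\epsilon)^{-2}(K/k)\rho\le(1-\epsilon)^{-4}\rho\le(1+5\epsilon)\rho .$$

Write $w=b\mu+v$ with $v\perp\mu$, and let $s=\|v\|/\sqrt k$. The eigenvalue bound gives $\mathbb E_{j\in[n]}(v^T\xi_j)^2\le s^2$. Averaging the constraints $b+y_jv^T\xi_j\ge1$ then gives $b+s\ge1$. Hence
$$1+5\epsilon\ \ge\ \frac{b^2+ks^2}{\rho}\ =\ (b+s)^2+\frac{(ks-b)^2}{k}\ \ge\ 1+\frac{(ks-b)^2}{k}.$$

Suppose $b\le ks/2$. Then $s\ge2/(2+k)$, so $ks-b\ge k/(2+k)$. As $\delta/2\le k\le1/\delta$, this gives $5\epsilon\ge k/(2+k)^2\ge\delta/13$, contradicting $\epsilon=\delta/100$. Thus $b>ks/2=\sqrt k\,\|v\|/2$.

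On a test point, $yf_w(x)=b+yv^T\xi$. If $v=0$, the loss is zero. Otherwise Lemma B.2 bounds it by $e^{-k/(8\sigma^2)}\le e^{-\kappa/(16\sigma^2)}=e^{-n/(16d\sigma^4)}$. ∎

## D Proofs for XOR Problem

### D.1 Technical Lemmas

**Notation.** Assume the hypotheses of Theorem 3.2, and put
$$k=\frac\kappa4\cdot\frac{1-\epsilon}{1+\epsilon},\qquad K=\frac\kappa4\cdot\frac{1+\epsilon}{1-\epsilon},\qquad \rho=\frac k{1+k}.$$
Since $k\ge(1-2\epsilon)(k_0+\delta/4)$ and $0\le k_0\le1$, we have
$$k-k_0\ge\delta/8,\qquad \rho\ge\delta/9. \tag{1}$$

Let $I_z\subseteq[n]$ index the training points with center $z$. Call $S$ *regular* if the conclusion of Lemma B.1 holds and $\big||I_z|-n/4\big|\le\epsilon n/4$ for all four centers. For a network $W$ and $y\in\{\pm1\}$, define
$$F_y(x)=\big(\mathbb E_{i\in H_y}(w_i^Tx)_+^h\big)^{1/h},\qquad\text{so that}\qquad yf_W(x)=\tfrac12\big(F_y(x)^h-F_{-y}(x)^h\big). \tag{2}$$

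The first lemma describes one neuron on two examples from opposite clusters. Here $b$ is its signal weight, and $s,t$ are its responses to the two noise vectors.

**Lemma D.1 (Single-Neuron Inequality).** *For $b,s,t\in\mathbb R$, let $p=(b+s)_+$ and $q=(-b+t)_+$. Then*
$$\frac{b^2+k(s^2+t^2)}{\rho}\ \ge\ (p^h+q^h)^{2/h}+\frac{k-k_0}{2}\Big(p-\frac{b_+}{\rho}\Big)^2 .$$

Averaging this inequality gives the second lemma.

**Lemma D.2 (Gap at the Centers).** *Let $S$ be regular. Then $\gamma^*(S)>0$, and every $W$ with margin $1/4$ has $\|W\|^2\ge\rho$. If such a $W$ is also a $(1-\epsilon)$-max-margin solution, then $\|W\|^2\le2\rho$, and for every center $z$ with label $y$,*
$$F_y(z)-F_{-y}(z)\ge\rho/4 .$$

### D.2 Proofs of Main Results

*Proof of Theorem 3.2.* Take $C\ge10^{10}\max(C_0,24)$, so that $c\ge\max(C_0,24)/\epsilon^2$. By Lemma B.1 and Hoeffding's inequality, $S$ fails to be regular with probability at most $2e^{-n}+8e^{-n\epsilon^2/8}\le10e^{-n\epsilon^2/8}$. A probability is at most its cube root, so the failure probability is also at most $3e^{-n\epsilon^2/24}\le3e^{-n/c}$.

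Fix a regular $S$ and any $(1-\epsilon)$-max-margin solution $W$, scaled to margin $1/4$. For a test point $z+\xi$, Minkowski's inequality and $h\le2$ give
$$\sum_{a=\pm1}|F_a(z+\xi)-F_a(z)|\le\sum_{a=\pm1}\big(\mathbb E_{i\in H_a}(w_i^T\xi)^2\big)^{1/2}\le2\big(\mathbb E_{i\in[m]}(w_i^T\xi)^2\big)^{1/2}.$$
By (2) and Lemma D.2, an error requires the left side to be at least $\rho/4$. It therefore requires
$$\mathbb E_{i\in[m]}(w_i^T\xi)^2\ge\rho^2/64\ge\rho\|W\|^2/128 .$$
Lemma B.2 and (1) now give
$$\mathcal L_{\mathcal D}(f_W)\le\sqrt2\,e^{-\rho/(512\sigma^2)}\le\sqrt2\,e^{-\delta/(5000\sigma^2)} .$$
Finally, $\delta/\sigma^2=\delta\kappa d/n\ge\delta^2c\ge10^4$, so half of the exponent absorbs the factor $\sqrt2$. The loss is at most $e^{-\delta/(10^4\sigma^2)}\le e^{-1/(c\sigma^2)}$. ∎

*Proof of Proposition 3.4.* Let $S$ be regular. Give each neuron in $H_y$ the weight $2^{-1/h}\,\Xi G^{-1}\mathbf 1_{\{j:y_j=y\}}$. This network has margin $1/4$ and squared norm at most $2^{1-2/h}K=K/(1+k_0)$. Its output on a test point depends only on $\xi$, so its loss is at least $1/2$.

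Lemma D.2 gives $\gamma^*(S)\le\frac14\rho^{-h/2}$. Since $k\le k_0+\delta/4$, the ratio of the network's normalized margin to $\gamma^*(S)$ is at least
$$\Big(\frac kK\cdot\frac{1+k_0}{1+k}\Big)^{h/2}\ge\big((1-4\epsilon)(1-\delta/4)\big)^{h/2}\ge1-\delta/2 . \qquad ∎$$

### D.3 Proofs of Technical Lemmas

*Proof of Lemma D.1.* We have $p-b=\max(s,-b)$ and $q+b=\max(t,b)$. If $b\ge0$, then $(p-b)^2\le s^2$ and $(q+b)^2\le t^2+b^2$. The case $b\le0$ is symmetric, so in either case
$$s^2+t^2\ge(p-b)^2+(q+b)^2-b^2=p^2+q^2-2b(p-q)+b^2 .$$
Substitute this bound and complete the square in $\beta=b/\rho$:
$$
\begin{aligned}
\frac{b^2+k(s^2+t^2)}{\rho}&\ge k\beta^2-2k\beta(p-q)+(1+k)(p^2+q^2)\\
&=p^2+q^2+2kpq+k(p-q-\beta)^2 .
\end{aligned}\tag{3}
$$

The threshold enters through the comparison of means
$$(p^h+q^h)^{2/h}\le(p-q)^2+2^{2/h}pq=p^2+q^2+2k_0pq . \tag{4}$$
To prove it, use homogeneity and symmetry to take $p=1+\sqrt u$ and $q=1-\sqrt u$ with $u\in[0,1]$. Then $p^h+q^h=2\sum_{\ell\ge0}\binom h{2\ell}u^\ell$, and every coefficient is nonnegative because $1\le h\le2$. As $2/h\ge1$, the left side of (4) is convex in $u$. The right side is the affine function $4u+2^{2/h}(1-u)$. The two sides agree at $u=0$ and $u=1$, which proves (4).

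By (3), (4) and $k>k_0\ge0$,
$$\frac{b^2+k(s^2+t^2)}{\rho}-(p^h+q^h)^{2/h}\ge(k-k_0)\big(pq+(p-q-\beta)^2\big).$$
Finally, $p=\min(p,q)+(p-q)_+$ gives $|p-\beta_+|\le\sqrt{pq}+|p-q-\beta|$. Hence $pq+(p-q-\beta)^2\ge\frac12(p-\beta_+)^2$. ∎

*Proof of Lemma D.2.*

**Upper bound on the norm.** For each center $z$, let $v_z=\Xi G^{-1}\mathbf 1_{I_z}$. This vector lies in the noise subspace and satisfies $v_z^T\xi_j=\mathbf 1[j\in I_z]$. By regularity, $\|v_z\|^2=\mathbf 1_{I_z}^TG^{-1}\mathbf 1_{I_z}\le K$.

The neuron $(Kz+v_z)/(1+K)$ thus has activation $1$ on $I_z$ and $0$ on all other training points. Its squared norm is at most $K/(1+K)\le(K/k)\rho$. Placing $m/4$ copies of it in $H_{y(z)}$, for each $z$, gives a network with margin $1/4$. So $\gamma^*(S)>0$, and every $(1-\epsilon)$-max-margin solution with margin $1/4$ satisfies
$$\|W\|^2\le(1-\epsilon)^{-2/h}(K/k)\rho\le(1-\epsilon)^{-6}\rho\le(1+7\epsilon)\rho\le2\rho . \tag{5}$$

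**Lower bound on the norm.** Let $W$ be any network with margin $1/4$. Let $v_i$ be the projection of $w_i$ onto the noise subspace. Let $r_i$ be its weight on the other class's signal direction: $r_i=w_i^T\mu_2$ for $i\in H_1$, and $r_i=w_i^T\mu_1$ for $i\in H_{-1}$.

Draw a uniform center $z$. Given $z$, draw $i\in H_{y(z)}$, $j\in I_z$ and $j'\in I_{-z}$ uniformly and independently. Marginally, $i$ is uniform on $[m]$. Apply Lemma D.1 to
$$b=w_i^Tz,\qquad s=v_i^T\xi_j,\qquad t=v_i^T\xi_{j'},$$
for which $p=(w_i^Tx_j)_+$ and $q=(w_i^Tx_{j'})_+$. Regularity gives
$$\mathbb E[s^2+t^2\mid z,i]\le\frac{4\|\Xi^Tv_i\|^2}{(1-\epsilon)n}\le\frac{\|v_i\|^2}{k}.$$
The margin condition and (2) give
$$\mathbb E[p^h\mid z]\ge\tfrac12,\qquad \mathbb E[q^h\mid z]\ge\tfrac12, \tag{6}$$
so $\mathbb E(p^h+q^h)^{2/h}\ge1$ by Jensen's inequality. Since $\|w_i\|^2=r_i^2+b^2+\|v_i\|^2$, taking expectations in Lemma D.1 and using (1) yields
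$$\frac{\|W\|^2}{\rho}\ \ge\ 1+\frac{\mathbb E\,r_i^2}{\rho}+\frac{\delta}{16}\,\mathbb E\Big(p-\frac{b_+}{\rho}\Big)^2 . \tag{7}$$
In particular, $\|W\|^2\ge\rho$.

**Comparing the bounds.** Now let $W$ also be a $(1-\epsilon)$-max-margin solution. By (5), each of the last two terms of (7) is at most $7\epsilon$. Fix a center $z$ with label $y$. It is drawn with probability $1/4$, so
$$\mathbb E\big[(p-b_+/\rho)^2\mid z\big]\le448\,\epsilon/\delta\le\tfrac1{64}.$$
Minkowski's inequality, (6) and $1\le h\le2$ then give
$$\frac{F_y(z)}{\rho}=\mathbb E\big[(b_+/\rho)^h\mid z\big]^{1/h}\ge\mathbb E[p^h\mid z]^{1/h}-\tfrac18\ge\tfrac38 .$$
For $i\in H_{-y}$ we have $|w_i^Tz|=|r_i|$. Using $\rho\ge\delta/9$,
$$F_{-y}(z)^2\le\mathbb E_{i\in H_{-y}}r_i^2\le14\,\epsilon\rho\le126\,(\epsilon/\delta)\rho^2\le\rho^2/64 .$$
Therefore $F_y(z)-F_{-y}(z)\ge3\rho/8-\rho/8=\rho/4$. ∎
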